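\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\av}[1]{\langle #1\rangle_x}

\title{Signs, Moduli and Conditional Correlation Functions\\
for Two Cut Random Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hermitian one-matrix model with an even potential, the absolute
values of all $N$ eigenvalues are frozen and only the signs are left to
fluctuate. The large $N$ conditional law of odd $C^2$ linear statistics
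is studied for every even confining polynomial potential whose effective
potential is minimal only on the cuts. With one or two cuts it
approaches the unconditional law in probability. Thus $\Tr M$, and for
two cuts the imbalance between the wells, are asymptotically independent
of the entire matrix $M^2$. The odd part of the smoothed correlator,
including its $(-1)^N$ term, is produced by the signs alone. With more
cuts the conditional law depends on $M^2$, asymptotically, only through
the parity of the number of eigenvalues in each symmetric pair of cuts.
\end{abstract}

\section{Introduction}

When the eigenvalues of a large hermitian matrix model fill one
interval, their smoothed two point correlator depends only on the
endpoints \cite{AJM,BZ}. For an even potential with two symmetric cuts,
Deo \cite{Deo} computed this correlator from the period two behaviour of
the orthogonal polynomials. Kanzieper and Freilikher \cite{KF} showed
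that it contains a term proportional to $(-1)^N$. Bonnet, David and
Eynard \cite{BDE} traced that term to the discreteness of the number of
eigenvalues in each well. The corresponding limit theorems, Gaussian for
one cut and Gaussian plus discrete Gaussian for several, were developed
in \cite{Joh,Pas,Shc,BG}.

The $(-1)^N$ term belongs to the part of the correlator that is odd
under $\lambda\to-\lambda$. An even potential, however, sees only the
moduli $|\lambda_i|$. Once these are given, the Vandermonde determinant
alone decides which well each eigenvalue lies in. This suggests a
question. If all $N$ moduli are revealed, what is learnt about the odd
fluctuations? In the simplest case, does $M^2$ know anything about
$\Tr M$?

For one or two cuts, the limit theorems just quoted make odd statistics
independent of finitely many smooth even ones. They do not cover
conditioning on all the moduli, and the fine grained arrangement of the
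moduli does matter. Take $N$ even and move the ordered moduli together
in consecutive pairs. Their counting function changes by at most one,
yet the signs in each pair become opposite and all odd fluctuations
disappear. Rigidity estimates alone therefore cannot settle the
question.

The law of the moduli themselves is well understood: they form two
independent ensembles \cite{For,EL,BF}. The law of the signs given the
moduli is a Coulomb gas of the same type as the inhomogeneous
Haldane--Shastry states of Cirac and Sierra \cite{CS}. For states of
that type, St\'ephan and Pollmann \cite{SP} gave Pfaffian formulas and
numerical evidence that independent displacements of the sites do not
change the leading fluctuations. We know of no earlier limit theorem for
the signs given the moduli.

The present paper shows that, under a standard condition excluding
outliers, the moduli reveal nothing at large $N$ except one parity for
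each symmetric pair of cuts. With one or two cuts that parity is
$(-1)^N$, so they reveal nothing at all. The Gaussian ensemble and the
critical point where two cuts merge are included.

All conditional correlators are expressed through one kernel by Schur's
Pfaffian identity, which is applied to related matrix integrals in
\cite{BW}. The square of this kernel has no residues at the moduli; the
idea of squaring a fermionic observable is borrowed from the Ising model
\cite{Smi}. It yields a sum rule, valid for every configuration, which
prevents the kernel from being sensitive to the moduli on many scales at
once. A conditional loop equation, applied on a typical scale, then
determines the kernel.

Section \ref{not} fixes the notation and states the results. The kernel
is constructed in section \ref{pf}, and the sum rules are proved in
section \ref{sum}. Section \ref{loop} treats the loop equation, which
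section \ref{ker} uses to find the limiting kernel. Section \ref{cor}
completes the proofs and discusses special cases, and section \ref{con}
concludes.

\section{Notation, Conventions and Results}\label{not}

Let $M$ be an $N\times N$ hermitian matrix with law proportional to
$e^{-N\Tr V(M)}dM$, where $V$ is a nonconstant even real polynomial with
positive leading coefficient. The following facts are standard
\cite{DKM,BG}. The empirical distribution of the eigenvalues $\lambda_i$
converges in probability to an even continuous density $\rho$. Its
support $J$ is a finite union of intervals, on which $\rho$ has finitely
many zeros. The function
\begin{equation}\label{y}
y(z)=z\Big(2\int\frac{\rho(\lambda)\,d\lambda}{z-\lambda}-V'(z)\Big)
\end{equation}
has a polynomial square, and $y(\lambda\pm i0)=\mp2\pi
i\lambda\rho(\lambda)$ on $J$. We assume throughout that
\begin{equation}\label{H}
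V(\lambda)-2\int\log|\lambda-\mu|\,\rho(\mu)\,d\mu
\quad\text{attains its minimum only on }J .
\end{equation}
This implies $\max_i\operatorname{dist}(\lambda_i,J)\to0$ in probability
\cite{BG}. The density may vanish inside $J$, or to higher order at an
endpoint.

Write $J\cap[0,\infty)=\bigcup_{k=1}^q[a_k,b_k]$ with
$0\le a_1<b_1<\dots<b_q$, and call these intervals bands. Put
$\lambda_i=\sigma_ix_i$ with $\sigma_i=\pm1$. A \emph{configuration}
$x=(x_1,\dots,x_N)$ consists of distinct positive moduli. Let $n_k$ be
the number of moduli whose nearest band is the $k$-th, and let
\[
\epsilon(x)=(\epsilon_1,\dots,\epsilon_q),\qquad \epsilon_k=(-1)^{n_k}.
\]
The full expectation is $\E$. The average over the signs with weight
$\prod_{i<j}(\lambda_i-\lambda_j)^2$ is $\av{\cdot}$. It is the
conditional expectation given $x$. For functions of the eigenvalues it
is also the conditional expectation given $M^2$, because the
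eigenvectors are independent of the eigenvalues.

Fix odd real functions $\varphi_1,\dots,\varphi_m\in C^2(\R)$, and set
\[
X=(\Tr\varphi_1(M),\dots,\Tr\varphi_m(M)),\qquad
W(z)=\Tr\frac{M}{z^2-M^2}.
\]
Thus $W$ is the part of the resolvent that is odd in $M$.

\begin{theorem}\label{t1}
Assume \eqref{H}. There are probability laws $P_\epsilon$ on $\R^m$,
$\epsilon\in\{\pm1\}^q$, depending on $V$ only through the endpoints of
the bands, such that the Prokhorov distance between $P_{\epsilon(x)}$
and the conditional law of $X$ given $M^2$ tends to zero in probability.
\end{theorem}

\begin{theorem}\label{t2}
Assume \eqref{H} and $J=[-b,-a]\cup[a,b]$ with $0\le a<b$. Then $X$ is
asymptotically independent of $M^2$: for every bounded continuous
$\Psi$,
\begin{equation}\label{indep}
\E\,\big|\av{\Psi(X)}-\E\,\Psi(X)\big|\longrightarrow0 .
\end{equation}
Moreover, for nonreal $z,w$ and $t=z^2$, $u=w^2$,
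\begin{equation}\label{corr}
\av{W(z)W(w)}-\frac1{2(t-u)^2}\Big[\frac{\Pi(t,u)}{r(t)r(u)}-t-u\Big]
\longrightarrow0
\end{equation}
in probability, where $r(t)=\sqrt{(t-a^2)(t-b^2)}\sim t$ and
\begin{equation}\label{Pi}
\Pi(t,u)=(t+u)(tu+a^2b^2)-2(a^2+b^2)tu-(-1)^Nab\,(t-u)^2 .
\end{equation}
\end{theorem}

The deterministic term in \eqref{corr} is the odd part, in resolvent
form, of the smoothed correlator of \cite{Deo,KF}.

We keep $t=z^2$, $u=w^2$, and write $s=\log z$, $s_i=\log x_i$, so that
$ds=dt/2t$. An even function of $z$ is denoted by the same letter when
regarded as a function of $t$ or $s$. ``Imaginary'' points $w$ lie on
the positive imaginary axis. Two standard tools will be used.

\medskip\noindent
(A) If $F$ is holomorphic on a closed disc $|\zeta-\zeta_0|\le d$ with
real centre, and $|F|\le1/|\im\zeta|$, then $|F|\le C/d$ on the disc of
half the radius. This is the maximum principle for
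$((\zeta-\zeta_0)^2-d^2)F$.

\medskip\noindent
(B) Fix a smooth $\chi$ supported in $(-2,2)$ and equal to $1$ on
$[-1,1]$. For $g\in C_c^\infty(\R)$ and $0<\ell\le1/4$ put
\[
\hat g(\xi+i\eta)=\chi\Big(\frac{2\eta}\ell\Big)
\sum_{k=0}^3\frac{(i\eta)^k}{k!}g^{(k)}(\xi),\qquad
\cI(g,\Phi)=-\frac1\pi\iint\bar\partial\hat g\;\Phi\,d\xi\,d\eta .
\]
Here $\Phi(s)$ is holomorphic for $0<|\im s|<\pi/4$ and locally
$O(|\im s|^{-2})$. The value does not depend on $\ell$. If
$|g^{(k)}|\le C\ell^{-k}$ for $k\le4$, then
$|\bar\partial\hat g|\le C|\eta|^3/\ell^4$. If $\Phi$ is meromorphic
with real poles and principal parts $p_j/(s-s_j)^2+r_j/(s-s_j)$, the
Cauchy--Pompeiu formula gives
\begin{equation}\label{HS}
\cI(g,\Phi)=\sum_j\big(r_jg(s_j)+p_jg'(s_j)\big).
\end{equation}
In general $\cI(\cdot,\Phi)$ is a constant multiple of the
distributional jump of $\Phi$ across $\R$. If it vanishes, $\Phi$
continues holomorphically across $\R$ \cite[\S3.1]{Hor}.

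\section{Pfaffian Formula}\label{pf}

Everything in this section and the next holds for every $N$ and every
configuration. Define
\[
H(z,w)=\frac{z-w}{z+w},\qquad G_0(z,w)=\frac{t+u}{t-u},\qquad
R(z)=\prod_iH(z,\lambda_i).
\]
Then $H=G_0-2zw/(t-u)$, $R(-z)=1/R(z)$, $R'/R=2W$, and
\begin{equation}\label{vdm}
\prod_{i<j}(\lambda_i-\lambda_j)^2=\prod_{i<j}(x_i^2-x_j^2)
\prod_{i<j}H(\lambda_i,\lambda_j).
\end{equation}
Schur's identity states that
$\prod_{i<j}H(z_i,z_j)=\Pf[H(z_i,z_j)]$ for an even number of variables.
If $N$ is odd we adjoin $\lambda_{N+1}=x_{N+1}=0$ inside Pfaffians and
in the matrix $A$ below. This changes neither $R$ nor the last product
in \eqref{vdm}.

Let $A_{ij}=G_0(x_i,x_j)$ for $i\ne j$, $A_{ii}=0$, and $Z=\Pf A$. Each
term of a Pfaffian is a product of entries with disjoint indices, so an
average over independent uniform signs can be taken entry by entry.
Hence $Z$ is the uniform average of
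$\prod_{i<j}H(\lambda_i,\lambda_j)$, and $Z\ne0$ by \eqref{vdm}. Apply
the same argument to $(z_1,\dots,z_{2n},\lambda_1,\lambda_2,\dots)$ and
take the Schur complement of $A$. The result is
\begin{equation}\label{wick}
\prod_{k<l}H(z_k,z_l)\,\Big\langle\prod_{k=1}^{2n}R(z_k)\Big\rangle_x
=\Pf\big[H(z_k,z_l)+\Gamma(z_k,z_l)\big],
\end{equation}
where
\[
\Gamma(z,w)=\sum_{i,j}G_0(z,x_i)\,(A^{-1})_{ij}\,G_0(w,x_j).
\]
The \emph{kernel} is $G=G_0+\Gamma$. It is antisymmetric and rational in
$t,u$. The case $n=1$, at $w$ and at $-w$, reads
\begin{equation}\label{two}
\Gamma(z,w)=H\big(\av{R(z)R(w)}-1\big)
=H^{-1}\big(\av{R(z)/R(w)}-1\big).
\end{equation}

\medskip\noindent
(a) \emph{Bounds.} For $z=|z|e^{i\theta}$ and $w=\bar z$ we have
$H=i\tan\theta$, and \eqref{two} becomes
\[
\sin^2\theta\,\av{|R(z)|^2}+\cos^2\theta\,\av{R(z)/\overline{R(z)}}=1 .
\]
This gives the first bound below. The second follows from the
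Cauchy--Schwarz inequality, using whichever form of \eqref{two} has a
prefactor of modulus at most one:
\begin{equation}\label{bound}
\av{|R(z)|^{\pm2}}\le\frac{2|z|^2}{(\im z)^2},\qquad
|\Gamma(z,w)|\le\frac{3|zw|}{|\im z\,\im w|}.
\end{equation}
Thus $\Gamma$ lies in a fixed set $\mathcal K$ of holomorphic functions
on $(\mathbb C\setminus\R)^2$, compact for locally uniform convergence.

\medskip\noindent
(b) \emph{Values at $0$ and $\infty$.} Put $f_0(z)=\av{R(z)}$. Since
$R(\infty)=1$ and $R(0)=(-1)^N$, Eq.~\eqref{two} gives
\begin{equation}\label{ends}
G(\infty,w)=f_0(w),\qquad G(0,w)=-(-1)^Nf_0(w).
\end{equation}
Reversing all signs shows that $f_0=\frac12\av{R+1/R}$. For real $z>0$
it follows that $|f_0(z)|\ge1$, with sign $(-1)^{\#\{i:\,x_i>z\}}$.

\medskip\noindent
(c) \emph{Poles.} We have $G(z,w)=G_0(z,w)+\sum_jc_j(w)G_0(z,x_j)$ with
$c_j(w)=\sum_l(A^{-1})_{jl}G_0(w,x_l)$, and $G_0(z,x_j)=\coth(s-s_j)$
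for $j\le N$. The constant term at $s_i$ is
$G_0(x_i,w)+\sum_jA_{ij}c_j(w)=0$. Also $\Gamma(w,w)=0$. Therefore, with
$\omega=\log w$,
\begin{equation}\label{laurent}
G=\frac{c_i(w)}{s-s_i}+O(s-s_i),\qquad
G=\frac1{s-\omega}+O(s-\omega).
\end{equation}
The residues $c_i(w)$ are real for imaginary $w$. Furthermore $ZG(z,w)$
is the Pfaffian of $G_0$ on the points $(z,w,x_1,x_2,\dots)$. Expanding
along the first row, $Zc_i(w)$ is, up to sign, the Pfaffian with $z$ and
$x_i$ deleted. Hence
\begin{equation}\label{free}
Zc_i(w)\quad\text{does not depend on }x_i .
\end{equation}

\medskip\noindent
(d) \emph{Two point function.} Apply \eqref{wick} to $(z,-z',w,-w')$,
divide by $\prod H$, and take the coefficient of $(z-z')(w-w')$. The
left side gives $4\av{W(z)W(w)}$, and the right side gives
$2\Gamma(H^{-1}-H)/4zw$. Thus
\begin{equation}\label{WW}
\av{W(z)W(w)}=\frac{\Gamma(z,w)}{2(t-u)} .
\end{equation}

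\section{Sum Rules}\label{sum}

Fix distinct imaginary $w_1,w_2$, a function $g\in C_c^\infty(\R)$, and
a compact interval $I$ containing $\operatorname{supp}g$ in its
interior. Let $I'=I+[-1,1]$. Constants $C$ may depend on these data, but
not on $N$, $x$, or the parameters $\ell,L,K,k_0,\delta$ introduced
below. For a unit vector $v\in\R^2$ put
\[
F_v=v_1G(\cdot,w_1)+v_2G(\cdot,w_2),\qquad
\mathbf c_j=(c_j(w_1),c_j(w_2)).
\]
Write $f=G(\cdot,w_1)$, $Y=G(w_1,w_2)$ and
$v\wedge v'=v_1v_2'-v_2v_1'$. Note that $F_v(\bar s)=\overline{F_v(s)}$.

\begin{lemma}\label{l1}
We have $\sum_{s_j\in I'}|\mathbf c_j|^2\le C$. For $\re s\in I$ and
$|\im s|\le\pi/4$,
\begin{equation}\label{square}
\Big|F_v(s)F_{v'}(s)-\sum_{s_j\in I'}
\frac{(v\cdot\mathbf c_j)(v'\cdot\mathbf c_j)}{(s-s_j)^2}\Big|\le C .
\end{equation}
If $s_i\in I$ and $v\cdot\mathbf c_i=0$, then
\begin{equation}\label{rule1}
\sum_{s_j\in I',\,j\ne i}\frac{(v\cdot\mathbf c_j)^2}{(s_i-s_j)^2}\le C .
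\end{equation}
Consequently
\begin{equation}\label{rule2}
\sum_{s_i,s_j\in I,\ i\ne j}
\frac{(\mathbf c_i\wedge\mathbf c_j)^2}{(s_i-s_j)^2}\le C .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{laurent},
\[
F_vF_{v'}-\sum_{j=1}^N
\frac{(v\cdot\mathbf c_j)(v'\cdot\mathbf c_j)}{\sinh^2(s-s_j)}
\]
is a rational function of $t$ with poles only at $w_1^2,w_2^2$. Its
principal parts and its value at infinity are bounded, by \eqref{bound}
and \eqref{laurent}. It is therefore uniformly bounded away from these
two points. Evaluating it with $v=v'$ at a third point $s_*+i\pi/2$,
$s_*$ real, gives $\sum_j|\mathbf c_j|^2/\cosh^2(s_j-s_*)\le C$. This
proves the first claim and bounds the terms with $s_j\notin I'$. In the
other terms $\sinh^{-2}(s-s_j)=(s-s_j)^{-2}+O(1)$, whence
\eqref{square}.

If $v\cdot\mathbf c_i=0$, then $F_v(s_i)=0$ by \eqref{laurent}, and
\eqref{square} at $s=s_i$ is \eqref{rule1}. Multiplying by
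$|\mathbf c_i|^2$ and summing gives \eqref{rule2}.
\end{proof}

We next localize at a scale $\ell\le1/4$. Let $L\ge3$, and suppose that
$(L+1)\ell<\operatorname{dist}(\operatorname{supp}g,\partial I)$. A
\emph{block} is an interval $B=(p-\ell,p+\ell)$, $p\in\ell\mathbb Z$,
which meets $\operatorname{supp}g$. It is \emph{occupied} if it contains
some $s_i$. Define
\[
Q_B=\sum_{s_j\in I'}\frac{\mathbf c_j\mathbf c_j^{\,T}}{(s_j-p)^2+\ell^2},
\qquad T_B=1+\tr Q_B ,
\]
and let $Q_B'$ be the part of the sum with $|s_j-p|\le L\ell$. By Lemma
\ref{l1},
\begin{equation}\label{mass}
\sum_B\ell^2T_B\le C .
\end{equation}
For $s=p+\ell\zeta$ with $|\re\zeta|\le3$ and $|\im\zeta|\le2$, we have
$|s-s_j|^2\ge C^{-1}(\im\zeta)^2((s_j-p)^2+\ell^2)$. So \eqref{square}
gives
\begin{equation}\label{local}
|F_v(p+\ell\zeta)|\le C\,(1+v^TQ_Bv)^{1/2}/|\im\zeta| .
\end{equation}
We use the norm
\[
\|F\|_B=\sup\big\{(\im\zeta)^2|F(p+\ell\zeta)|:\
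|\re\zeta|\le2,\ 0<|\im\zeta|\le1\big\}.
\]

\begin{lemma}\label{l2}
Let $\tilde x$ be another configuration of $N$ points, such that the
sets $\{s_j\}$ and $\{\tilde s_j\}$ agree outside $B$. Mark its
quantities with a tilde. Then for every unit vector $v$,
\begin{equation}\label{infl}
|Y-\tilde Y|\le C\ell\,\tilde T_B^{1/2}
\big(\|F_v\|_B+(v^TQ_B'v)^{1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
Take a unit vector $v'\perp v$ and apply the residue theorem to
$\tilde F_{v'}F_v\,dt/2t$. The residues at $0$ and $\infty$ cancel by
\eqref{ends}. By \eqref{laurent}, those at $w_1^2,w_2^2$ add up to
$(v'\wedge v)(Y-\tilde Y)$, and the common points outside $B$ are double
poles without residue. The residues in $B$ therefore add up to
$\pm(Y-\tilde Y)$. With $\chi_B(s)=\chi((s-p)/\ell)$, Eq.~\eqref{HS}
gives
\[
|Y-\tilde Y|\le|\cI(\chi_B,\tilde F_{v'}F_v)|
+\frac C\ell\sum_{\ell\le|s_j-p|\le2\ell}
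|\tilde{\mathbf c}_j|\,|v\cdot\mathbf c_j| ,
\]
where common points carry the same label. By (B) and \eqref{local} the
first term is at most $C\ell\,\tilde T_B^{1/2}\|F_v\|_B$. By the
Cauchy--Schwarz inequality the second is at most
$C\ell\,\tilde T_B^{1/2}(v^TQ_B'v)^{1/2}$.
\end{proof}

The loop equation will multiply \eqref{infl} by $\ell\|f\|_B$.
Accordingly, set
\[
\Lambda_B=T_B^{-1/2}\|f\|_B\,
\min_{|v|=1}\big(\|F_v\|_B+(v^TQ_B'v)^{1/2}\big)
\]
for occupied blocks, set $\Lambda_B=0$ for the others, and put
\[
S(\ell)=\sum_B\ell^2T_B\Lambda_B^2 .
\]
The main estimate says that $S(\ell)$ is small on most scales.

\begin{lemma}\label{l3}
There is a function $\kappa(\delta)$, independent of $N,x,L,K,k_0$ and
tending to $0$ as $\delta\to0$, such that for $0<\delta<1/2$, $K\ge1$,
and any $k_0$ for which the scale $2^{-k_0}$ is allowed above,
\begin{equation}\label{scales}
\frac1K\sum_{k=k_0+1}^{k_0+K}S(2^{-k})\le\kappa(\delta)
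+\frac C\delta\Big(2^{-k_0}+\frac1L+\frac{L^2}K\Big).
\end{equation}
\end{lemma}

\begin{proof}
Consider an occupied block and drop the subscript $B$. Choose $s_i\in B$
and a unit vector $v_0\perp\mathbf c_i$. Since
$(s_j-s_i)^2\le2((s_j-p)^2+\ell^2)$, Eq.~\eqref{rule1} gives
\begin{equation}\label{v0}
v_0^TQv_0\le C .
\end{equation}
With \eqref{local} this shows $\Lambda\le C$. Consider the conditions
\[
\text{(i)}\ \ T-\tr Q'\le\delta T,\qquad
\text{(ii)}\ \ \text{the smaller eigenvalue of $Q'$ is at most }\delta .
\]
Under (i), the larger eigenvalue of $Q'$ is at least $T/4$, and
$\delta T\ge1$.

\emph{Blocks satisfying (i) and (ii).} Let $v$ be a unit eigenvector for
the smaller eigenvalue of $Q'$, with $v\cdot v_0\ge0$. By \eqref{v0},
$(v\wedge v_0)^2\,T/4\le C$, so $|v-v_0|^2\le C/T$. Hence
\[
v^TQv\le2v_0^TQv_0+2|v-v_0|^2\,T\le C .
\]
Put $\phi_1=T^{-1/2}f(p+\ell\zeta)$ and $\phi_2=F_v(p+\ell\zeta)$ on the
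rectangle $|\re\zeta|<3$, $0<\im\zeta<2$. Both are bounded by
$C/\im\zeta$. Split the sum \eqref{square} for $fF_v$ at
$|s_j-p|=L\ell$, and apply the Cauchy--Schwarz inequality to each part:
\[
(\im\zeta)^2|\phi_1\phi_2|\le\frac C{\sqrt T}
\Big(\sqrt{T\,v^TQ'v}+\sqrt{\tr(Q-Q')\,v^TQv}+1\Big)\le C\sqrt\delta .
\]
Along any sequence of such pairs with $\delta\to0$, Montel's theorem
gives a locally uniformly convergent subsequence. The product of the two
limits is zero, so one of them vanishes identically. The norm of that
factor tends to zero, because the weight $(\im\zeta)^2$ suppresses the
bound $C/\im\zeta$ near the axis. The other norm stays bounded. It
follows that $T^{-1/2}\|f\|_B\|F_v\|_B\to0$ uniformly as $\delta\to0$,
and by (ii) the same is true of $\Lambda$. By \eqref{mass} these blocks
contribute at most some $\kappa(\delta)$ to $S(\ell)$.

\emph{Blocks violating (i).} Here $T\le\delta^{-1}(1+\tr(Q-Q'))$. There
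are $O(1/\ell)$ blocks, and for each $j$
\[
\sum_{p:\,|s_j-p|>L\ell}\frac{\ell^2}{(s_j-p)^2+\ell^2}\le\frac CL .
\]
These blocks therefore contribute at most $C\delta^{-1}(\ell+1/L)$.

\emph{Blocks satisfying (i) but not (ii).} Here
$T\le4\delta^{-1}\det Q'$, and
\[
\det Q'=\sum_{i<j}\frac{(\mathbf c_i\wedge\mathbf c_j)^2}
{((s_i-p)^2+\ell^2)((s_j-p)^2+\ell^2)},
\]
the sum being over points within $L\ell$ of $p$. Summing over $p$, these
blocks contribute at most
\[
\frac C{\delta\ell^2}\sum_{s_i,s_j\in I,\ |s_i-s_j|\le2L\ell}
(\mathbf c_i\wedge\mathbf c_j)^2 .
\]
The sum of $\ell^{-2}$ over dyadic $\ell\ge|s_i-s_j|/2L$ is at most
$CL^2/(s_i-s_j)^2$. By \eqref{rule2}, the total over \emph{all} scales
is thus at most $CL^2/\delta$. The three contributions give
\eqref{scales}.
\end{proof}

\section{Loop Equation}\label{loop}

The moduli are now random, and constants may also depend on $V$. By
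\eqref{vdm}, the density of $(s_1,\dots,s_N)$ on $\R^N$ is proportional
to
\[
\nu=Z\prod_{i<j}\sinh(s_i-s_j)\prod_ie^{-NU(s_i)},\qquad U(s)=V(e^s)-s .
\]
Put
\[
y_N=\frac1N\sum_{j=1}^N\coth(s-s_j)-U'(s)
=z\Big(\frac1N\sum_{j=1}^N\frac{2z}{z^2-x_j^2}-V'(z)\Big),
\]
and $D(g)=\cI(g,fy_N)$. By \eqref{HS} and \eqref{laurent},
\[
D(g)=\frac1N\sum_{i=1}^Nc_i(w_1)\Big[g'(s_i)+g(s_i)
\Big(\sum_{j\ne i}\coth(s_i-s_j)-NU'(s_i)\Big)\Big].
\]
Because of \eqref{free}, this is a total derivative:
\[
\nu D(g)=\frac1N\sum_{i=1}^N\frac\partial{\partial s_i}
\big(\nu\,c_i(w_1)\,g(s_i)\big).
\]
The functions being differentiated are smooth, since the factors
$\sinh(s_j-s_l)$ cancel the simple poles of the Pfaffian $Zc_i$. They
and their derivatives are integrable. Let $\mathcal F_B$ be generated by
the set of points $s_j$ outside an open interval $B$. A function of this
set does not change while $s_i$ moves inside $B$. Integrating the $i$-th
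term over $s_i$ therefore gives the conditional loop equation
\begin{equation}\label{ward}
\E[D(g)\mid\mathcal F_B]=0\qquad\text{if }\operatorname{supp}g\subset B .
\end{equation}

Both $f$ and $y_N$ are locally $O(1/|\im s|)$, uniformly in $N$ and $x$.
The function $y$ of \eqref{y} is locally bounded, and $y_N\to y$ in
probability off the real axis. By dominated convergence, for each fixed
$g$,
\begin{equation}\label{Dlim}
\E\,|D(g)-\cI(g,fy)|\longrightarrow0 .
\end{equation}

\begin{lemma}\label{l4}
Let $\Theta$ be a fixed bounded Lipschitz function of finitely many
values $G(w_1,w')$, at imaginary points $w'\ne w_1$. Then
$\E[\cI(g,fy)\,\Theta]\to0$ for every $g\in C_c^\infty(\R)$.
\end{lemma}

\begin{proof}
Suppose first that $\Theta$ depends only on $Y=G(w_1,w_2)$. Fix $L$ and
$\ell$. By a partition of unity write $g=\sum_Bg_B$, with $g_B$
supported in $B$ and $|g_B^{(k)}|\le C\ell^{-k}$ for $k\le4$. For each
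block let $\tilde x$ be a conditionally independent copy of $x$ given
$\mathcal F_B$. By \eqref{ward}, $\E[D(g_B)\tilde\Theta]=0$, so
\[
|\E[D(g)\Theta]|\le C\sum_B\E\big[\,|D(g_B)|\,|Y-\tilde Y|\,\big].
\]
As $Y$ is bounded, \eqref{Dlim} lets us replace $D(g_B)$ by
$\cI(g_B,fy)$ with total error $o(1)$ as $N\to\infty$. By (B),
$|\cI(g_B,fy)|\le C\ell\|f\|_B$. If $B$ is unoccupied then
$Y=\tilde Y$; otherwise we use Lemma \ref{l2} with the minimizing $v$.
This gives
\[
|\E[D(g)\Theta]|\le C\sum_B
\E\big[\ell^2\,\tilde T_B^{1/2}T_B^{1/2}\Lambda_B\big]+o(1)
\le C\big(\E\,S(\ell)\big)^{1/2}+o(1).
\]
The last step uses the Cauchy--Schwarz inequality, the equality
$\E\tilde T_B=\E T_B$, and \eqref{mass}.

The left side does not depend on $\ell$. Averaging over the $K$ scales
of Lemma \ref{l3}, its upper limit is at most $C$ times the square root
of the right side of \eqref{scales}. That is made arbitrarily small by
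choosing $\delta$, then $L$, then $k_0$ and $K$. Eq.~\eqref{Dlim}
finishes this case.

If $\Theta$ depends on several values, the Lipschitz bound produces one
term for each. All the terms are estimated as above, with the same
$\delta,L,k_0,K$.
\end{proof}

\section{Kernel}\label{ker}

Let $\Sigma=\bigcup_k[a_k^2,b_k^2]$, and let
$r(t)=\prod_k\sqrt{(t-a_k^2)(t-b_k^2)}\sim t^q$ be holomorphic off
$\Sigma$. Call $G^*=G_0+\Gamma^*$ \emph{admissible with parities
$\epsilon$} if the following hold.
\begin{itemize}
\item[(K1)] $\Gamma^*$ is the limit in $\mathcal K$ of the functions
$\Gamma$ of a sequence of configurations with parities $\epsilon$ and
$\max_i\operatorname{dist}(x_i,J)\to0$.
\item[(K2)] There is a finite set outside which, for every imaginary
$w$, the function $r(t)G^*(z,w)$ continues holomorphically in $t$ across
$\Sigma$.
\end{itemize}
This notion involves $V$ only through the endpoints.

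\begin{lemma}\label{l5}
For every subsequential limit in law $(\Gamma^*,\epsilon)$ of
$(\Gamma,\epsilon(x))$, the kernel $G^*$ is almost surely admissible
with parities $\epsilon$.
\end{lemma}

\begin{proof}
(K1) follows from \eqref{H} and Skorokhod's representation theorem. For
(K2), fix an imaginary $w_1$ and put $f=G^*(\cdot,w_1)$. The quantity
$\cI(g,fy)$ is continuous on $\mathcal K$, so Lemma \ref{l4} gives
$\E[\cI(g,fy)\Theta]=0$.

Choose imaginary points $w'\ne w_1$ accumulating at an imaginary point.
The values $f(w')$ determine $f$, and by compactness $\cI(g,fy)$ is a
continuous function of them. It is orthogonal to every bounded Lipschitz
function of finitely many of them, so it vanishes almost surely. By
separability and continuity this holds for all $g$ and $w_1$ at once.

By (B), $fy$ continues across the real $s$ axis. At a positive point
where $\rho>0$, both $r$ and $y$ are nonzero and change sign across the
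cut. Thus $r/y$ continues there too, and so does $rf$.
\end{proof}

\begin{lemma}\label{l6}
For each $\epsilon$ there is at most one admissible kernel $G_\epsilon$.
If $q=1$ and $\epsilon=(-1)^N$, it is
\begin{equation}\label{Glim}
G_\epsilon(z,w)=\frac{\Pi(t,u)}{(t-u)\,r(t)\,r(u)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $f=G^*(\cdot,w)$ with $w$ imaginary. By \eqref{bound} and (A), used
in the variables $z$ and $1/z$, the convergence in (K1) extends to the
complement of $\Sigma$ in the $t$ sphere. The same applies in the
variable $u$. In particular $f_0=-G^*(\cdot,\infty)$ is the limit of the
functions $\av{R}$, and property (b) of section \ref{pf} persists off
$\Sigma$.

\emph{Exceptional points.} Let $t_0>0$ be an endpoint or an exceptional
point of (K2). Apply (A) to $rf$ on discs whose radius is comparable to
their distance from $t_0$. At an endpoint this gives
$rf=O(|t-t_0|^{-1/2})$, so the singularity is removable. At an interior
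point it gives at most a simple pole.

In the latter case let $s_0$ be the corresponding value of $s$, and let
$\gamma=\lim(s-s_0)f(s)$ from above. The limit from below is $-\gamma$,
because $r$ changes sign, and also $\bar\gamma$, because $f$ is real.
Thus $\gamma$ is purely imaginary, and
$\eta^2f(s_0+i\eta)^2\to|\gamma|^2$ as $\eta\downarrow0$. On the other
hand a subsequential limit of \eqref{square} gives
$f^2=\int(s-\xi)^{-2}d\mu(\xi)+O(1)$, with $\mu$ a finite positive
measure. So the same limit equals $-\mu(\{s_0\})\le0$, and $\gamma=0$.

If $a_1=0$, then \eqref{bound} and (A) give $rf=O(|t|^{1/2})$ at $t=0$.
We conclude that $(t-u)rf$ is a polynomial of degree at most $q+1$,
vanishing at $0$ if $a_1=0$. Letting $u\to-\infty$, $rf_0$ is a monic
polynomial of degree $q$ with the same vanishing property.

\emph{Endpoint relations.} For $F=f$ or $f_0$ define
\[
\beta_k(F)=\lim_{s\downarrow\log b_k}\sqrt{s-\log b_k}\,F,\qquad
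\alpha_k(F)=\lim_{s\uparrow\log a_k}\sqrt{\log a_k-s}\,F,
\]
the latter when $a_k>0$. For two such functions, $F\tilde F\,ds$ is a
rational differential in $t$. Its residues at $b_k^2$ and $a_k^2$ are
$\beta_k(F)\beta_k(\tilde F)$ and $-\alpha_k(F)\alpha_k(\tilde F)$.

Let $a_k>0$. Before the limit, the integral of $Ff_0\,ds$ around the
$k$-th band is zero by \eqref{laurent}. Hence
$\beta_k(F)\beta_k(f_0)=\alpha_k(F)\alpha_k(f_0)$. Since $|f_0|\ge1$ at
positive points off the bands, $\beta_k(f_0)\ne0$. The signs of $f_0$ on
the two sides of the band differ by the factor $\epsilon_k$. Taking
first $F=f_0$ and then $F=f$, we obtain
\begin{equation}\label{edge}
\alpha_k(F)=\epsilon_k\,\beta_k(F).
\end{equation}
If $a_1>0$, Eq.~\eqref{ends} also gives
\begin{equation}\label{e1}
f(0)=-\epsilon_1\cdots\epsilon_q\,f(\infty).
\end{equation}
If $a_1=0$, the differentials are regular at $t=0$. The residue theorem
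for $f_0^2\,ds$, with the sign of $f_0$, gives
$\beta_1(f_0)=\epsilon_2\cdots\epsilon_q/\sqrt2$. For $ff_0\,ds$ it
gives $\beta_1(f)\beta_1(f_0)+f_0(w)-\frac12f(\infty)=0$. Since
$f(\infty)=f_0(w)$,
\begin{equation}\label{e2}
\beta_1(f)=-\epsilon_2\cdots\epsilon_q\,f(\infty)/\sqrt2 .
\end{equation}

\emph{Uniqueness.} Let $G^*$ and $\tilde G^*$ be admissible with the
same parities, and consider $G^*(\cdot,w_1)\tilde G^*(\cdot,w_2)\,ds$.
By \eqref{edge}, together with \eqref{e1} or \eqref{e2}, its residues at
the endpoints, at $0$ and at $\infty$ add up to zero. The two remaining
residues give $\tilde G^*(w_1,w_2)+G^*(w_2,w_1)=0$. The kernels thus
agree at imaginary points, and hence everywhere.

\emph{The case $q=1$.} The function $(t-u)r(t)r(u)G^*$ is symmetric, and
is a polynomial of degree at most two in each variable. On the diagonal
it equals $2t\,r(t)^2$, which fixes it up to a multiple of $(t-u)^2$.
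Its coefficient of $t^2$ is the monic linear polynomial $r(u)f_0(w)$.
This polynomial is $u-(-1)^Nab$: for $a>0$ we have $r(0)=-ab$ and
$f_0(0)=(-1)^N$, and for $a=0$ it vanishes at $0$. The polynomial
\eqref{Pi} has all these properties, which proves \eqref{Glim}.
\end{proof}

As $\mathcal K$ is compact, Lemmas \ref{l5} and \ref{l6} show that
$G_{\epsilon(x)}$ exists with probability tending to one, and that
\begin{equation}\label{conv}
G-G_{\epsilon(x)}\longrightarrow0\quad
\text{in probability, locally uniformly on }(\mathbb C\setminus\R)^2 .
\end{equation}

\section{Correlation Functions}\label{cor}

It remains to pass from the kernel to the conditional law.

\begin{lemma}\label{l7}
Let the $\varphi_k$ have compact support. If $\Gamma$ converges in
$\mathcal K$ along a sequence of configurations, then the laws of $X$
under $\av{\cdot}$ converge weakly. The limit depends only on
$\lim\Gamma$ and the $\varphi_k$.
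\end{lemma}

\begin{proof}
Put $\psi=\log|R|$ and $\phi(z)=\varphi(\re z)\chi(\im z)$, where
$\varphi$ is one of the test functions. Since $\varphi$ is odd,
\begin{equation}\label{lap}
\Tr\varphi(M)=\frac1{4\pi}\iint\Delta\phi\;\psi\;d^2z .
\end{equation}
By \eqref{bound}, $\av{e^{|\psi(z)|/2}}\le(2|z|/|\im z|)^{1/2}$, which
is locally integrable. Jensen's inequality then gives
$\av{e^{c|X|}}\le C$ for some $c>0$, for all $N$ and $x$. It therefore
suffices to prove convergence of moments.

By \eqref{wick}, the holomorphic functions $\av{\prod_{k=1}^{2n}R(z_k)}$
converge locally uniformly in $(\mathbb C\setminus\R)^{2n}$ away from
$z_k=\pm z_l$. Cauchy's formula, on products of small circles of
different radii, extends the convergence to those points. Since
$2W(z)=R'(z)R(-z)$, all mixed moments of $W$ converge locally uniformly.
So do those of $\psi$, because $\psi(\bar z)=\psi(z)=2\re\int_i^zW$ for
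$\im z>0$, and $\overline{W(z)}=W(\bar z)$.

On bounded sets, H\"older's inequality bounds
$\av{\prod_k|\psi(z_k)|}$ by $C_n\prod_k(1+|\log|\im z_k||)$, where $n$
is the number of factors. Dominated convergence in \eqref{lap} now gives
the convergence of all moments of $X$. Each limit is determined by
$\lim\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
The event $\max_ix_i\le b_q+1$ depends only on $x$ and has probability
tending to one. We may thus multiply the test functions by an even
cutoff equal to one on $[-b_q-1,b_q+1]$. Let $P_\epsilon$ be the law
that Lemma \ref{l7} assigns to $G_\epsilon$, or any fixed law if
$G_\epsilon$ does not exist. Theorem \ref{t1} follows from \eqref{conv}
and Lemma \ref{l7}, by passing to almost surely convergent subsequences.

If $q=1$, then $\epsilon(x)=(-1)^N$ is deterministic. Hence
$\av{\Psi(X)}-\int\Psi\,dP_{(-1)^N}\to0$ in $L^1$. Its expectation also
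tends to zero, which proves \eqref{indep}. Finally \eqref{corr} follows
from \eqref{WW}, \eqref{Glim} and \eqref{conv}.
\end{proof}

Three special cases are worth recording.

\medskip\noindent
(a) \emph{Two cuts.} Take $\varphi$ equal to the sign function near $J$.
With probability tending to one, $\Tr\varphi(M)$ is the imbalance
$N_+-N_-$ between the wells. As this is an integer, its law given $M^2$
approaches its unconditional law in total variation, in probability. For
off-critical potentials the limit is the discrete Gaussian of
\cite{BDE,Shc,BG}. Measuring all $N$ moduli exactly thus gives no
asymptotic advantage in guessing $|N_+-N_-|$.

\medskip\noindent
(b) \emph{One cut.} For $V(\lambda)=\lambda^2/2$, the law of $\Tr M$
given $M^2$ converges in probability to the standard Gaussian. Theorem
\ref{t2} with $a=0$ also covers the merging point of two cuts, where
$\rho(0)=0$.

\medskip\noindent
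(c) \emph{Three or more cuts.} For $a_k>0$, take $\varphi$ equal to the
sign function near the $k$-th pair of cuts and zero near the others.
Then $(-1)^{\Tr\varphi(M)}=\epsilon_k$ with probability tending to one.
The moduli do reveal these parities, and by Theorem \ref{t1} they reveal
nothing further about $X$ in the limit.

\section{Conclusion}\label{con}

For even polynomial potentials satisfying \eqref{H}, the smoothed odd
fluctuations survive the freezing of all the moduli. With one or two
cuts they are unchanged in the limit. The odd part of the universal
correlator of \cite{Deo,KF} is then obtained by summing over the $2^N$
hermitian square roots of a single typical matrix $M^2$. In this
description the factor $(-1)^N$ appears as the relative sign
\eqref{edge} of the kernel at the two ends of a band, and with more cuts
each band carries its own sign.

The bounds \eqref{bound} and the sum rules hold for every configuration.
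The randomness of the moduli enters only through the loop equation and
the convergence of their distribution and support. No rate of
convergence has been obtained, since the proof averages over scales and
uses compactness. Finding the rate, and treating the orthogonal and
symplectic ensembles, where \eqref{wick} does not apply, are left open.

\begin{thebibliography}{99}

\bibitem{AJM} J.~Ambj{\o}rn, J.~Jurkiewicz and Yu.~Makeenko,
{\it Phys. Lett.} {\bf B251} (1990) 517.

\bibitem{BZ} E.~Br\'ezin and A.~Zee,
{\it Nucl. Phys.} {\bf B402} (1993) 613.

\bibitem{Deo} N.~Deo, Orthogonal polynomials and exact correlation
functions for two cut random matrix models,
{\it Nucl. Phys.} {\bf B504} (1997) 609.

\bibitem{KF} E.~Kanzieper and V.~Freilikher, Two-band random matrices,
arXiv:cond-mat/9709309.

\bibitem{BDE} G.~Bonnet, F.~David and B.~Eynard,
{\it J. Phys.} {\bf A33} (2000) 6739.

\bibitem{Joh} K.~Johansson, {\it Duke Math. J.} {\bf 91} (1998) 151.

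\bibitem{Pas} L.~Pastur, {\it J. Math. Phys.} {\bf 47} (2006) 103303.

\bibitem{Shc} M.~Shcherbina, {\it J. Stat. Phys.} {\bf 151} (2013) 1004.

\bibitem{BG} G.~Borot and A.~Guionnet, Asymptotic expansion of $\beta$
matrix models in the multi-cut regime, arXiv:1303.1045.

\bibitem{For} P.~J.~Forrester, {\it Forum Math.} {\bf 18} (2006) 711.

\bibitem{EL} A.~Edelman and M.~La Croix, The singular values of the GUE
(less is more), arXiv:1410.7065.

\bibitem{BF} F.~Bornemann and P.~J.~Forrester, Singular values and
evenness symmetry in random matrix theory, arXiv:1503.07383.

\bibitem{CS} J.~I.~Cirac and G.~Sierra,
{\it Phys. Rev.} {\bf B81} (2010) 104431.

\bibitem{SP} J.-M.~St\'ephan and F.~Pollmann, Full counting statistics
in the Haldane--Shastry chain, arXiv:1608.06856.

\bibitem{BW} G.~Borot and R.~Wulkenhaar, A note on BKP for the
Kontsevich matrix model with arbitrary potential,
{\it SIGMA} {\bf 20} (2024) 050.

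\bibitem{Smi} S.~Smirnov, {\it Ann. of Math.} {\bf 172} (2010) 1435.

\bibitem{DKM} P.~Deift, T.~Kriecherbauer and K.~T.-R.~McLaughlin,
{\it J. Approx. Theory} {\bf 95} (1998) 388.

\bibitem{Hor} L.~H\"ormander, {\it The Analysis of Linear Partial
Differential Operators I}, Springer, 1983.

\end{thebibliography}

\end{document}
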